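# Trading Models for Interactions: Tight Bounds for Online Multiagent Planning with Limited Model Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with $n$ candidate models of another agent can save work by planning with only $k$ of them and revising the selection as it interacts. We determine how many interactions make up for the omitted models. Consider horizon $T$, action set $A$, observed rewards and large $n$, and fix $k$ and $\epsilon$ with $\epsilon k$ not an integer. Coming within $\epsilon$ of the plan that uses all candidates takes $\Theta(|A|^{T/\lceil \epsilon k\rceil}\ln n)$ interactions in the worst case. The lower bound holds for every rule that selects and weights the models. Resampling them from the posterior attains it, and its error after $N$ interactions is also at most $T\ln|A|/k+\ln n/N$. When rewards are hidden, $\Theta(T\ln|A|/\epsilon^2)$ models are necessary and sufficient. We also give a PAC bound that allows the true model to be missing from the candidates.

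**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** online planning; limited model space; posterior sampling; lower bounds

## 1. INTRODUCTION

An agent that plans in the presence of another usually lists the ways in which the other might behave and optimizes against a belief over that list. Long lists make the look-ahead expensive. Chen, Doshi and Zeng [3] therefore proposed OPIAM, which places a few candidates in an interactive dynamic influence diagram (I-DID), executes the optimal policy of this small I-DID, and exchanges candidates according to what it observes. Their experiments suggest that a small, changing set of models can stand in for a large one. Their error bound concerns a single exchange and does not involve the size of the set.

This scheme spends two resources, models and interactions, and we ask for the rate of exchange between them. Agent $i$ meets agent $j$ repeatedly, and $j$ follows one of $n$ candidate models throughout. *If $i$ may plan with only $k$ models at a time, how many interactions does it need to do as well as the plan computed from all $n$?*

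The immediate answers are discouraging. Without interactions, $k$ may have to be proportional to $n$. Trying the candidates in groups of $k$ takes $n/k$ interactions. Known guarantees for sampled models grow with the size of the policy or restrict the observation probabilities (Section 6). We obtain the following results, where $A$ is $i$'s action set and $T$ is the horizon:

1. With observed rewards, the number of interactions needed for error $\epsilon$ is $\Theta(|A|^{T/\lceil\epsilon k\rceil}\ln n)$ (Proposition 4). The exponent falls in steps, from $T$ to $T/2$ to $T/3$, with one step for every $1/\epsilon$ additional models.
2. With $O(\ln n/\epsilon)$ interactions, $O(T\ln|A|/\epsilon)$ models suffice if rewards are observed. If they are hidden, $O(T\ln|A|/\epsilon^2)$ suffice, and further interactions cannot reduce this order (Propositions 1 and 5). These sizes do not depend on the numbers of candidates, states or observations.
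3. With high probability, the models held are on average nearly observationally equivalent to the true one. This guarantee degrades continuously when the true model is not a candidate (Proposition 2).

## 2. BACKGROUND: INTERACTIVE DID

An I-DID [5] is a dynamic influence diagram for $i$ with a model node that holds possible models of $j$. We use only the distributions that it induces, so a model may equally be a policy tree, a controller, a nested I-DID, or a joint model of several agents.

### 2.1 Representation

Agent $i$ has finite action and observation sets, $A$ and $\Omega$, with $|A|\ge2$. Every interaction starts afresh and produces a *path* $h=(a^0,o^1,\dots,a^{T-1},o^T)$. The last observation may be null. Let $\mathcal M$ be the set of $n$ candidate models. Summing out the physical states and $j$'s private history gives, for each model $m$,

$$p_m(h)=\prod_{t=1}^{T}Pr(o^t\mid a^0,o^1,\dots,a^{t-1},m).$$

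For a belief $b$ over $\mathcal M$, put $p_b=\sum_m b(m)p_m$. For any fixed action sequence these numbers sum to one over the observation sequences. Hence

$$\sum_h p_b(h)=K,\qquad\text{where } K\triangleq|A|^T. \tag{1}$$

We scale the total reward of an interaction to $[0,1]$ and write $r_m(h)$ for its expectation given $m$ and $h$. Rewards are *observed* if $r_m(h)$ does not depend on $m$, as when $i$ is told its total reward at the end. Otherwise they are *hidden*.

### 2.2 Solutions

A policy tree $\pi$ induces the path distribution $P_m^\pi$, which equals $p_m$ on the paths of $\pi$ and is zero elsewhere. Its value is $V_m(\pi)=\sum_hP^\pi_m(h)r_m(h)$. Let $P_b^\pi$ and $V_b(\pi)$ be the averages of these under $b$.

Solving the I-DID with belief $b$ yields a tree that attains $V^*(b)=\max_\pi V_b(\pi)$. The function $V^*$ is convex. Only the models in the support of $b$ enter the model node.

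## 3. ONLINE PLANNING WITH RESAMPLED MODEL SPACE

We first define the class of methods under study and the measure of their quality.

**DEFINITION 1 ($k$-MODEL PLANNER).** *Before each interaction $\tau$, a $k$-model planner chooses a belief $w_\tau$ supported on at most $k$ candidates. It then executes a tree $\pi_\tau$ that maximizes $V_{w_\tau}$. The choice may be randomized and may use all past paths, full knowledge of $\mathcal M$, and unlimited computation.*

OPIAM and its random-replacement baseline [3] are both of this form.

**DEFINITION 2 (ERROR).** *Let the true model $m^*$ be drawn once from a prior $b_1$. The error over $N$ interactions is*

$$\mathcal E_N=V^*(b_1)-\frac1N\sum_{\tau=1}^N E\,V_{m^*}(\pi_\tau).$$

The benchmark $V^*(b_1)$ is the value of the I-DID that holds all $n$ candidates.

### 3.1 Algorithm Outline

Our upper bounds are attained by posterior sampling with $k$ samples, shown in Fig. 1. The idea of this algorithm is not new [4, 16]. Ties in line 4 are broken by any fixed rule.

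> **RESAMPLE** (candidates $\mathcal M$, prior $b_1$, size $k$)
>
> 1. **For** $\tau=1$ **to** $N$ **do** lines 2–6
> 2. Draw $m_{\tau,1},\dots,m_{\tau,k}$ independently from $b_\tau$
> 3. Let $w_\tau$ be their empirical distribution
> 4. Solve the I-DID with belief $w_\tau$ to obtain $\pi_\tau$
> 5. Execute $\pi_\tau$ and record the path $h_\tau$
> 6. Set $b_{\tau+1}(m)\propto b_\tau(m)\,p_m(h_\tau)$ for all $m\in\mathcal M$

**Figure 1: A $k$-model planner that redraws its model space after each interaction.**

### 3.2 Sources of Error

By convexity, the small I-DID predicts on average at least the value of the full one. Error can therefore arise only if it overrates its own plan, which may happen in two ways.

First, an observation may single out one of the $k$ models while leaving many other candidates possible. Such observations are informative, and at most $\ln n$ nats are available to be learned.

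Second, $i$ may tailor its actions to the $k$ models. This need not teach it much, as the following example shows.

**EXAMPLE 1.** *Agent $j$ guards a door with a password of $T/s$ actions, and each password is a candidate model. Agent $i$ can try $s$ passwords, earning 1 on success, or stay away for slightly less than $s/k$. Any I-DID with $k$ models expects to succeed with probability at least $s/k$ by trying its $s$ heaviest models, so it never stays away. Finding the password takes about $|A|^{T/s}/s$ interactions. The full I-DID would have stayed away from the start.*

We show next that no problem with observed rewards has a worse exponent than this one.

## 4. SAVINGS AND PAC BOUND

The look-ahead of RESAMPLE expands $k$ initial models in place of $n$. Line 6 still visits every candidate, but it evaluates a single path and involves no optimization over $i$'s actions.

The number of policy trees is doubly exponential in $T$, so a union bound over them is too costly. Lemma 1 replaces that number by the number of action sequences.

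**LEMMA 1.** *Let the tree $\pi$ be any function of a random variable $W$, and given $W$ draw $h\sim P_b^\pi$. Let $F\ge0$ satisfy $E_W F(W,h')\le C$ for every fixed $h'$ with $p_b(h')>0$. Then $E\,F(W,h)\le CK$.*

Lemma 2 bounds the overrating of a plan by the information that executing it provides.

**LEMMA 2.** *Let $W$ consist of $k$ independent draws from $b$, with empirical distribution $w$. Let $\pi$ be any function of $W$, and draw $h\sim P^\pi_b$. Put $\Gamma=E[V_w(\pi)-V_b(\pi)]$ and $I=E\,\mathrm{KL}(b(\cdot|h)\,\|\,b)$.*

*(a) With observed rewards, $\Gamma\le \frac{s-1}{k}+\sqrt{\frac{2ek}{s}K^{1/s}I}$ for every integer $1\le s\le k$.*

*(b) With observed rewards, $\Gamma\le \frac{\ln K}{k}+I$.*

*(c) With arbitrary rewards, $\Gamma\le\sqrt{\frac{2\ln K}{k}}+I$.*

Summing over the interactions gives our upper bounds. All proofs are in the Appendix.

**PROPOSITION 1.** *For every problem, prior, $k$ and $N$, RESAMPLE satisfies the following.*

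*(a) With observed rewards, for every integer $1\le s\le k$,*
$$\mathcal E_N\le\frac{s-1}{k}+\sqrt{\frac{2ek}{s}\cdot\frac{|A|^{T/s}\ln n}{N}}.$$

*(b) With observed rewards,*
$$\mathcal E_N\le\frac{T\ln|A|}{k}+\frac{\ln n}{N}.$$

*(c) With arbitrary rewards,*
$$\mathcal E_N\le\sqrt{\frac{2T\ln|A|}{k}}+\frac{\ln n}{N}.$$

*The bounds remain true if the benchmark is raised to $\frac1N\sum_\tau E\,V^*(b_\tau)$, the value of the full I-DID when it is given the same data.*

A minimax argument removes the average over the prior, although it does not produce an efficient planner.

**COROLLARY 1.** *Fix any tree $\pi^\circ$, such as the solution of the full I-DID, and let $\epsilon$ be an applicable bound from Proposition 1. Some $k$-model planner has expected average value at least $V_{m^*}(\pi^\circ)-\epsilon$ for every true model $m^*\in\mathcal M$.*

Chen et al. observed that an observational equivalent of the true model tends to enter the limited space. They also experimented with true models outside $\mathcal M$. To cover both cases, start from the uniform prior and replace line 6 by the damped update

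$$b_{\tau+1}(m)\propto b_\tau(m)\left(1+\sqrt{p_m(h_\tau)/p_{b_\tau}(h_\tau)}\right), \tag{2}$$

reading $0/0$ as 1. Write $\mathrm{tv}$ for total variation distance.

**PROPOSITION 2.** *Let $m^*$ be any fixed model, possibly outside $\mathcal M$. Suppose that some $m^\circ\in\mathcal M$ has $\mathrm{tv}(P^\pi_{m^\circ},P^\pi_{m^*})\le\alpha$ for all $\pi$. Under update (2), with probability at least $1-\delta$,*

$$\frac1{Nk}\sum_{\tau=1}^N\sum_{u=1}^k\mathrm{tv}\big(P^{\pi_\tau}_{m_{\tau,u}},P^{\pi_\tau}_{m^*}\big)\le\frac{T\ln|A|}{k}+7\sqrt{\alpha+\frac{\ln(2n/\delta)}{N}}.$$

The algorithm does not need to know $\alpha$. If $i$ is told its reward, the right side also bounds the average of $|V_{w_\tau}(\pi_\tau)-V_{m^*}(\pi_\tau)|$. The small I-DID thus predicts the true value of its own plan.

## 5. WORST-CASE RESULTS

We establish lower bounds on two problem domains. In both, the prior is uniform on $\{1,\dots,n\}$ and model $m$ always performs action $m$. These can be level 0 DIDs that differ only in their initial beliefs: $j$ is paid for naming a hidden variable and is certain that it equals $m$.

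One of $i$'s first actions is *stay*, which yields a fixed reward and null observations. Every other first action means *enter*. The physical state records the public random draws and $i$'s actions so far. Observations that we do not specify are null.

**The password problem.** The parameters are integers $1\le s\le k$ and $L$, and a number $0<\theta<s/k$, such that $L\ge2/\theta$ and $(eL)^s\le|A|^{T-1}$.

- Staying pays $s/k-\theta$.
- On entering, $i$ observes a fresh, uniformly random table $z:\{1,\dots,n\}\to\{1,\dots,sL\}$ of passwords.
- Its remaining $T-1$ actions name a set $G$ of $s$ passwords through a fixed surjection. One exists because $\binom{sL}{s}\le(eL)^s$.
- A *hit* occurs if $z(m^*)\in G$, and it pays 1. A miss pays 1 with probability $\theta$ and 0 otherwise. The last observation is the reward.

**PROPOSITION 3.** *In the password problem, every $k$-model planner has $V^*(b_1)-E\,V_{m^*}(\pi_\tau)\ge s/k-5\theta$ at every interaction $\tau\le N$, provided that*

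$$N\le\frac{\theta L}{2\ln(1/\theta)}\,\ln\frac{\theta n}{4sL\ln(eL)}. \tag{3}$$

Propositions 1 and 3 together answer our question. Given $|A|$, $T$ and $n$, call $(k,N)$ *$\epsilon$-sufficient* if every problem of these sizes with observed rewards admits a $k$-model planner with $\mathcal E_N\le\epsilon$.

**PROPOSITION 4.** *(i) Fix $|A|$, $k$ and $\epsilon\in(0,1)$ with $\epsilon k$ not an integer, and let $s=\lceil\epsilon k\rceil$. For all large $T$ and all $n\ge|A|^{2T/s}$, the least $N$ for which $(k,N)$ is $\epsilon$-sufficient is*

$$\Theta\big(|A|^{T/s}\ln n\big),$$

*with constants depending only on $|A|$, $k$ and $\epsilon$.*

*(ii) Let $T\ge2$, $0<\epsilon\le1/4$ and $(5/\epsilon)^6\le B\le|A|^{T/8}$. For all large $n$ and $N=\lceil B\ln n\rceil$, the least $k$ for which $(k,N)$ is $\epsilon$-sufficient satisfies*

$$\frac1{16}\cdot\frac{T\ln|A|}{\epsilon\ln B}\;\le\;k\;\le\;7\cdot\frac{T\ln|A|}{\epsilon\ln B}.$$

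| Models $k$ | 1–3 | 4–6 | 7–9 | 11–13 |
|---|---|---|---|---|
| Interactions | $K\ln n$ | $K^{1/2}\ln n$ | $K^{1/3}\ln n$ | $K^{1/4}\ln n$ |

**Table 1: Order of the number of interactions needed for $\epsilon=0.3$, where $K=|A|^T$.**

Part (i) also holds if, as in OPIAM, only one model may be replaced at a time. Stretch each iteration of RESAMPLE over $J>k$ interactions, swap in the new models during the first $k$, and update from the last path only. This multiplies $N$ by the constant $J$ and adds at most $k/J$ to the error.

By part (ii), more interactions allow a smaller model space. Our second domain shows that this fails when rewards are hidden.

**The sign problem.** Let $T\ge2$, $d=\lfloor(T-1)\log_2|A|\rfloor$, $\gamma=\sqrt{d/(d+3k)}$ and $n\ge9(d+3k)$.

- Staying pays $1/2+\gamma/3$.
- On entering, $i$ observes a group $g(m)\in\{1,\dots,d\}$ and a sign $\sigma(m)\in\{\pm1\}$ for every candidate $m$. All are fresh, independent and uniform.
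- Its remaining actions name a vector $x\in\{\pm1\}^d$ through a fixed surjection.
- The reward is $(1+x_{g(m^*)}\sigma(m^*))/2$ and is never shown.

**PROPOSITION 5.** *In the sign problem, every $k$-model planner has $\mathcal E_N\ge\gamma/6$ for every $N$. Consequently, for $\epsilon\le1/12$ and large $n$, the number of models needed for error $\epsilon$ with hidden rewards is $\Theta(T\ln|A|/\epsilon^2)$.*

A variant shows that interactions are indispensable. If the first observation also discloses $g(m^*)$, then $i$ needs to name only one sign. We may then take $d=k$ even with $T=|A|=2$. The values computed in the proof are unchanged for the first interaction, so $\mathcal E_1\ge1/12$ whenever $k\le n/36$.

## 6. RELATED WORK

The setting comes from Chen et al. [3]. Earlier I-DID methods shrink the model space by merging equivalent models [23], whereas our bounds need no two candidates to be similar. Kalai and Lehrer [8] show that a Bayesian whose prior gives weight to the truth eventually predicts play correctly, and Albrecht et al. [1] study this for hypothesized agent types. Proposition 2 is a finite-time counterpart for a planner that holds $k$ models.

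Wang et al. [21] plan once with $k$ models sampled from the prior. Their error bound grows with the size of the computed policy, and the bounds for DESPOT [22] also depend on policy size. Tamar et al. [17] show that optimizing over a fixed sample may need exponentially many models in $T$. Guarantees for particle beliefs assume bounded likelihood ratios [11], or mixing and bounded observation densities [18]. By using repeated interactions, Proposition 1 needs only linearly many models in $T$ and none of these assumptions.

For $k=1$, RESAMPLE is posterior sampling [16]. Dimitrakakis [4] plans with several posterior samples in MDPs. For general POMDPs, Tang et al. [19] prove a regret bound for $k=1$ that contains the factor $\sqrt{(|A||\Omega|)^TN}$. They also prove a lower bound of order $\sqrt{|A|^{T-1}N}$ against the best response to the true model, which rules out that benchmark here. For $k=1$ our proof bounds this same regret by $\sqrt{2e|A|^TN\ln n}$, with no dependence on $|\Omega|$ for finite candidate sets. We know of no earlier determination of the trade-off for $k>1$.

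Several of our tools are borrowed. Charging error to the decrease of entropy is due to Russo and Van Roy [14]. Lemma 1 combines the $|A|^T$ change of measure behind reusable trajectories [9] with the bounded-information argument of adaptive data analysis [6, 15]. Here that argument is applied to the realized path instead of the selected policy. Update (2) combines square-root likelihoods [20] with damping as in Soft-Bayes [13]. The password problem builds on combination locks [10], and its random tables resemble the hashing in Long's lower bound for bandit feedback [12]. The sign problem is analogous to lower bounds on the support of approximately optimal mixed strategies [2].

## 7. CONCLUDING REMARKS

Once interactions are allowed, the size of the model space that an agent needs is governed by its own action sequences. The number of candidates affects only the number of interactions, and only logarithmically.

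The results have limits. The upper bounds are for resampling, not for OPIAM's own replacement rule, and they assume that the posterior can be sampled. The lower bounds apply to planners that execute the solution of a limited I-DID, and they use large state and observation spaces. When $\epsilon k$ equals an integer $s$, our bounds only place the number of interactions between the orders $|A|^{T/(s+1)}\ln n$ and $|A|^{T/s}\ln n$.

## APPENDIX

**PROOF OF LEMMA 1.** Every tree satisfies $P_b^\pi(h)\le p_b(h)$. Hence $E\,F(W,h)\le\sum_hp_b(h)\,E_WF(W,h)\le CK$ by (1). □

**PROOF OF LEMMA 2.** Write $W=(m_1,\dots,m_k)$, and let $E_m$ denote an average over $m\sim b$. For $p_b(h)>0$ put

$$\ell_m=\frac{p_m(h)}{p_b(h)},\qquad c_m=1-r_m(h),\qquad \kappa(h)=E_m\varphi(\ell_m),$$

where $\varphi(x)=x\ln x-x+1\ge0$. Since $E_m\ell_m=1$, we have $\kappa(h)=\mathrm{KL}(b(\cdot|h)\,\|\,b)$ and $I=E\,\kappa(h)$.

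Every $m$ in the support of $b$ satisfies $1-V_m(\pi)=E_{h\sim P_b^\pi}[\ell_mc_m]$. Therefore

$$\Gamma=E\Big[E_m(\ell_mc_m)-\frac1k\sum_{u=1}^k\ell_{m_u}c_{m_u}\Big]. \tag{4}$$

With observed rewards, $c_m=c(h)\in[0,1]$ and this becomes

$$\Gamma=E\Big[\frac{c(h)}k\sum_{u=1}^k(1-\ell_{m_u})\Big]. \tag{5}$$

*(a)* Let $Y_u=(1-\ell_{m_u})_+\in[0,1]$, and let $Y$ be the $s$-th largest of these numbers. By (5), $\Gamma\le(s-1)/k+E\,Y$.

We have $(1-x)_+^2\le2\varphi(x)$, because $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge1$ on $(0,1]$. For a fixed $h$ the $Y_u$ are independent, so

$$E_W\,Y^{2s}\le\sum_{|U|=s}\ \prod_{u\in U}E_W\,Y_u^2\le\binom ks\big(2\kappa(h)\big)^s,$$

where $U$ ranges over subsets of $\{1,\dots,k\}$.

Put $Z=Y^2/(2\kappa(h))$. If $\kappa(h)=0$ then $Y=0$, and we put $Z=0$. Lemma 1 gives $E\,Z^s\le K\binom ks\le K(ek/s)^s$. By Jensen's inequality, $E\,Z\le(ek/s)K^{1/s}$. The Cauchy–Schwarz inequality now gives

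$$E\,Y=E\sqrt{2\kappa(h)Z}\le\sqrt{2I\,(ek/s)K^{1/s}}.$$

*(b)* For $x\ge0$ we have $e^{1-x}\le1+(1-x)+\varphi(x)$. Indeed, the two sides agree to first order at $x=1$, and their second derivatives satisfy $e^{1-x}\le1/x$. For $c\in[0,1]$, convexity then gives

$$e^{c(1-x)}\le1-c+ce^{1-x}\le1+c(1-x)+\varphi(x).$$

Hence $E_me^{c(h)(1-\ell_m)}\le1+\kappa(h)\le e^{\kappa(h)}$. The function

$$F=\exp\Big(c(h)\sum_u(1-\ell_{m_u})-k\kappa(h)\Big)$$

therefore has $E_WF\le1$ for each fixed $h$. By (5), Jensen's inequality and Lemma 1, $k(\Gamma-I)=E\ln F\le\ln K$.

*(c)* Put $U_m=\min(\ell_m,2)\,c_m\in[0,2]$. The tangent to $\varphi$ at $e$ is $x-e+1\ge x-2$, so $(x-2)_+\le\varphi(x)$. Thus

$$U_m\le\ell_mc_m\le U_m+\varphi(\ell_m).$$

By (4), $\Gamma\le I+E\,X$, where $X=E_mU_m-\frac1k\sum_uU_{m_u}$.

Hoeffding's lemma [7] states that a centered variable $\xi$ with values in an interval of length 2 has $Ee^{t\xi}\le e^{t^2/2}$. Hence $E_We^{\lambda X}\le e^{\lambda^2/(2k)}$ for fixed $h$. Lemma 1 and Jensen's inequality give $E\,X\le\ln K/\lambda+\lambda/(2k)$. Take $\lambda=\sqrt{2k\ln K}$. □

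**PROOF OF PROPOSITION 1.** Condition on everything before iteration $\tau$. Then $m^*$ has law $b_\tau$ and is independent of the new sample. So $h_\tau$ is distributed as in Lemma 2 with $b=b_\tau$. Let $\Gamma_\tau$ and $I_\tau$ be the quantities defined there.

Under this conditioning, $E\,V_{m^*}(\pi_\tau)=E\,V_{b_\tau}(\pi_\tau)$. By convexity, $E\,V_{w_\tau}(\pi_\tau)=E\,V^*(w_\tau)\ge V^*(b_\tau)$. Removing the conditioning gives

$$E\,V^*(b_\tau)-E\,V_{m^*}(\pi_\tau)\le E\,\Gamma_\tau.$$

Since $E\,b_\tau=b_1$, convexity also gives $E\,V^*(b_\tau)\ge V^*(b_1)$.

Finally, $I_\tau$ is the conditional expected decrease of entropy from $b_\tau$ to $b_{\tau+1}$, so $\sum_\tau E\,I_\tau\le\ln n$. Each bound in Lemma 2 is concave and increasing in $I$. Averaging over $\tau$ and applying Jensen's inequality proves the claims. □

**PROOF OF COROLLARY 1.** Identify planners that execute the same trees after the same histories. There are then finitely many deterministic $k$-model planners for $N$ interactions, and randomized planners are their mixtures.

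Consider the finite zero-sum game in which one player picks a planner, the other picks $m^*$, and the payoff is the expected average value minus $V_{m^*}(\pi^\circ)$. Against any mixed strategy $b_1$, RESAMPLE earns at least $-\epsilon$, because $V^*(b_1)\ge V_{b_1}(\pi^\circ)$. By the minimax theorem, one mixture of planners earns at least $-\epsilon$ against every $m^*$. □

**PROOF OF PROPOSITION 2.** Put $\zeta=\alpha+\ln(2n/\delta)/N$. We may assume $\zeta\le1$, as the claim is otherwise trivial.

*Step 1: the weighted candidates are close to $m^\circ$.* All weights remain positive under (2). In iteration $\tau$, let $E_m$ average over $m\sim b_\tau$, and put

$$\ell_m=p_m(h)/p_{b_\tau}(h),\qquad x=\sqrt{\ell_{m^\circ}},\qquad y=E_m\sqrt{\ell_m}\in[0,1].$$

Evaluated at $h=h_\tau$, these give

$$R_\tau\triangleq\frac{b_\tau(m^\circ)}{b_{\tau+1}(m^\circ)}=\frac{1+y}{1+x}\in[0,2],\qquad\prod_{\tau=1}^NR_\tau\ge\frac1n.$$

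Define

$$\Delta_\tau=E_m\sum_h\Big(\sqrt{P_m^{\pi_\tau}(h)}-\sqrt{P_{m^\circ}^{\pi_\tau}(h)}\Big)^2=E_{h\sim P_{b_\tau}^{\pi_\tau}}[1-2xy+x^2].$$

We claim that for $x\ge0$ and $y\in[0,1]$,

$$\frac{x^2(1+y)}{1+x}\le\frac{1+3x^2}{4}-\frac{1-2xy+x^2}{5}. \tag{6}$$

Both sides are affine in $y$, so it suffices to check the endpoints. At $y=1$, (6) follows from

$$\frac{1+3x^2}{4}-\frac{2x^2}{1+x}=\frac{(x-1)^2(3x+1)}{4(1+x)}\ge\frac{(x-1)^2}{4}.$$

At $y=0$, it is equivalent to $9x^2\le11x^3+x+1$. This follows from the AM–GM inequality applied to $5.5x^3$, $5.5x^3$ and 1.

Average (6) over $h\sim P^{\pi_\tau}_{b_\tau}$, with respect to which $x^2$ is the density of $P^{\pi_\tau}_{m^\circ}$. This shows that $R_\tau$ has mean at most $1-\Delta_\tau/5$ under $P^{\pi_\tau}_{m^\circ}$. Under the true model its mean is therefore at most $1-\Delta_\tau/5+2\alpha\le e^{2\alpha-\Delta_\tau/5}$.

Since $\Delta_\tau$ is determined before $h_\tau$ is drawn, $E\prod_\tau R_\tau e^{\Delta_\tau/5-2\alpha}\le1$. By Markov's inequality, with probability at least $1-\delta/2$,

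$$\sum_\tau\Delta_\tau\le5\ln(2n/\delta)+10\alpha N\le10N\zeta. \tag{7}$$

*Step 2: so are the sampled models.* For $p_{m^\circ}(h)>0$ let $Y_m(h)=(1-p_m(h)/p_{m^\circ}(h))_+$. Then

$$D_\tau(m)\triangleq\mathrm{tv}(P^{\pi_\tau}_m,P^{\pi_\tau}_{m^\circ})=E_{h\sim P^{\pi_\tau}_{m^\circ}}Y_m(h).$$

Since $e^Y\le1+(e-1)Y$ on $[0,1]$, the function

$$F=\exp\Big(\sum_uY_{m_{\tau,u}}(h)-(e-1)k\,E_mY_m(h)\Big)$$

has mean at most 1 over the sample, for each fixed $h$. Put

$$S_\tau=\sum_uD_\tau(m_{\tau,u})-(e-1)k\,E_mD_\tau(m).$$

Apply Jensen's inequality over $h\sim P^{\pi_\tau}_{m^\circ}$, and then Lemma 1 with the belief concentrated on $m^\circ$. This gives $E[e^{S_\tau}\mid\text{earlier iterations}]\le K$. So with probability at least $1-\delta/2$,

$$\sum_\tau S_\tau\le N\ln K+\ln(2/\delta). \tag{8}$$

By the Cauchy–Schwarz inequality, $E_mD_\tau(m)\le\sqrt{\Delta_\tau}$. When (7) and (8) hold, the triangle inequality bounds the quantity in the proposition by

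$$\alpha+\frac{\ln K}{k}+\frac{\ln(2/\delta)}{Nk}+(e-1)\sqrt{10\zeta}\le\frac{\ln K}{k}+\zeta+6\sqrt\zeta\le\frac{\ln K}{k}+7\sqrt\zeta.\quad□$$

**PROOF OF PROPOSITION 3.** By conditioning on its random choices, we may assume that the planner is deterministic.

*Step 1: the planner always enters.* The $s$ heaviest models of $w_\tau$ carry weight at least $s/k$. Entering and naming a set that contains their passwords has value at least $s/k$ under $w_\tau$, which exceeds the value of staying.

Thus $E\,V_{m^*}(\pi_\tau)\le\theta+Pr(\text{hit at }\tau)$, while $V^*(b_1)\ge s/k-\theta$. It remains to show that a hit has probability at most $3\theta$.

*Step 2: hits are rare while the true model has little weight.* Let $b_\tau$ be the Bayesian posterior before interaction $\tau$, and put $\beta=1/(4sL\ln(eL))$. Call interaction $\tau$ *light* if $b_\tau(m^*)\le\beta$.

Condition on the past, and let $\nu$ be the restriction of $b_\tau$ to the models of weight at most $\beta$. The new table $z$ is independent of $m^*$. So the probability of a light hit is at most $E_z\max_G\nu(z^{-1}(G))$.

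For fixed $G$, the events $z(m)\in G$ are independent, each with probability $1/L$. Therefore

$$E_z\,e^{\nu(z^{-1}(G))/\beta}=\prod_m\Big(1+\frac{e^{\nu(m)/\beta}-1}{L}\Big)\le e^{(e-1)/(\beta L)}.$$

Summing over the at most $(eL)^s$ sets $G$ and applying Jensen's inequality gives

$$Pr(\text{light hit at }\tau)\le\beta s\ln(eL)+\frac{e-1}{L}\le\frac2L. \tag{9}$$

*Step 3: the weight stays small.* A history is a sequence of tables $z_t$ and rewards $r_t$, and it determines the named sets $G_t$. Let $Pr_0$ be the law under which tables are uniform and rewards are Bernoulli($\theta$), all independent. The likelihood ratio of model $m$ to $Pr_0$ is

$$\Lambda_\tau(m)=\prod_{t<\tau:\ z_t(m)\in G_t}\frac{r_t}{\theta}.$$

Let $\bar\Lambda_\tau=\frac1n\sum_m\Lambda_\tau(m)$. The actual probability of a history is $\bar\Lambda_\tau$ times its probability under $Pr_0$. The histories at which $\bar\Lambda_\tau$ first falls to $\theta$ or below are disjoint events. Their total actual probability is therefore at most $\theta$.

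Suppose that this does not happen, and that $\tau\le N$ is the first interaction that is not light. If $X$ hits precede it, then

$$\beta<b_\tau(m^*)=\frac{\theta^{-X}}{n\bar\Lambda_\tau}<\frac{\theta^{-X}}{n\theta}.$$

Hence $X>X_0\triangleq\ln(\theta\beta n)/\ln(1/\theta)$, and all these hits were light. Condition (3) says that $N\le\theta LX_0/2$. By (9) and Markov's inequality, more than $X_0$ light hits occur in $N$ interactions with probability at most $2N/(LX_0)\le\theta$.

So all $N$ interactions are light with probability at least $1-2\theta$. With (9), this gives $Pr(\text{hit at }\tau)\le2/L+2\theta\le3\theta$. □

**PROOF OF PROPOSITION 4.** *(i)* Here $(s-1)/k<\epsilon<s/k$. By Proposition 1(a), it suffices to take

$$N\ge\frac{2ek}{s}\Big(\epsilon-\frac{s-1}k\Big)^{-2}|A|^{T/s}\ln n.$$

For the lower bound, take $\theta=(s/k-\epsilon)/6$ and $L=\lfloor|A|^{(T-1)/s}/e\rfloor$. These are valid parameters for large $T$, and $s/k-5\theta>\epsilon$. Since $eL\le\sqrt n$, the last logarithm in (3) is at least $\frac13\ln n$ for large $T$. Proposition 3 thus excludes every $N\le\theta L\ln n/(6\ln(1/\theta))$.

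*(ii)* Put $\rho=\ln K/\ln B\ge8$. For the upper bound, take $s=\lceil2\rho\rceil$ and $k=\lceil2s/\epsilon\rceil\le3s/\epsilon\le7\rho/\epsilon$. Then $K^{1/s}\le\sqrt B$, and Proposition 1(a) gives

$$\mathcal E_N\le\frac\epsilon2+\sqrt{\frac{6e}{\epsilon\sqrt B}}\le\frac\epsilon2+\epsilon\sqrt{\frac{6e}{125}}<\epsilon.$$

For the lower bound, suppose $k\le\rho/(16\epsilon)$. Take $s=\lfloor2\epsilon k\rfloor+1\le k$, $\theta=\epsilon/5$ and $L=\lfloor B^2/e\rfloor\ge B^2/4\ge 2/\theta$. Then $s\le\rho/8+1\le\rho/4$, so

$$(eL)^s\le B^{\rho/2}=|A|^{T/2}\le|A|^{T-1}.$$

For large $n$, the last logarithm in (3) is at least $\frac12\ln n$. Using $\ln(1/\theta)\le1/\theta$ and $B\ge\theta^{-6}$, the right side of (3) is at least $\theta^2B^2\ln n/16\ge2B\ln n\ge N$. Proposition 3 gives $\mathcal E_N\ge s/k-\epsilon>\epsilon$. □

**PROOF OF PROPOSITION 5.** Under a belief $w$, the best vector $x$ follows the weighted majority sign in each group. The best value of entering is therefore $\frac12+\frac d2f(w)$, where

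$$f(w)=E\Big|\sum_mw(m)\xi_m\Big|,\qquad\xi_m=\sigma(m)\,\mathbf 1[g(m)=1].$$

The function $f$ is convex and symmetric. Among beliefs supported within a given set of $k$ models, it is thus minimized by the uniform one.

Let $S=\xi_1+\dots+\xi_k$ and $\lambda=k/d$. Then $E\,S^2=\lambda$ and $E\,S^4\le\lambda+3\lambda^2$. Hölder's inequality gives

$$E|S|\ge\frac{(E\,S^2)^{3/2}}{(E\,S^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}=\lambda\gamma.$$

Hence $d\,f(w_\tau)\ge\gamma$. Under $w_\tau$, entering is worth at least $1/2+\gamma/2$, so the planner always enters.

The observations are independent of $m^*$, and so is $\pi_\tau$. By the Cauchy–Schwarz inequality, $d\,f(b_1)\le\sqrt{d/n}\le\gamma/3$. Therefore

$$E\,V_{m^*}(\pi_\tau)=E\,V_{b_1}(\pi_\tau)\le\frac12+\frac\gamma6.$$

Staying shows that $V^*(b_1)\ge1/2+\gamma/3$, so $\mathcal E_N\ge\gamma/6$.

For $\epsilon\le1/12$, the inequality $\gamma/6\le\epsilon$ forces $k\ge d/(144\epsilon^2)$, and $d=\Theta(T\ln|A|)$. Conversely, by Proposition 1(c), $k\ge8T\ln|A|/\epsilon^2$ and $N\ge2\ln n/\epsilon$ suffice. □
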